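# On the information structures under which stochastic variational inequality and complementarity problems are always solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravat and Shanbhag showed that almost-sure coercivity certifies the solvability of an expected-value stochastic variational inequality without any integration. In multistage problems and in games with private information, each block of variables depends on its own signal, and the expectations become conditional. We determine exactly which information structures preserve this principle. Every almost-surely coercive problem with a multi-valued map is solvable if and only if the information is *sequential*: there is one stochastic process, and each agent knows a random date, the history of the process up to that date, and nothing else. The same condition characterizes the solvability of all coercive stochastic complementarity problems, of all single-valued problems with recourse, and of all convex Nash games with one added fully informed player. No monotonicity, discreteness or absolute continuity is assumed. The proof of necessity extracts the process from the solvability hypothesis and yields a test for sequentiality. For linear observations of a Gaussian vector, for instance, the condition holds only when the observations are nested.

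## 1 Introduction

**Motivation.** The expected-value stochastic variational inequality asks for $x\in K$ with $(y-x)^T\mathbb E[G(x,\omega)]\ge0$ for all $y\in K$. The expectation is seldom known in closed form. Ravat and Shanbhag [18] therefore sought conditions that can be checked one scenario at a time, and obtained existence from almost-sure coercivity.

In their model, all decisions are taken before anything is observed. In most equilibrium models under uncertainty, however, different decisions rest on different information. The unknown is then a vector of random variables and the problem has no useful compactness. The following example shows that the scenario-wise principle can fail, even for a bounded continuous map on a compact set and two independent signals.

**Example 1.** Agent 1 observes $a\in\{0,1,\dots\}$, where $\mathbb P(a=k)=2^{-k-1}$. Agent 2 observes an independent uniform $b\in[0,1]$. Let $\mathbb D\subset\mathbb C$ be the closed unit disc. Agent 1 chooses $(z,y)\in\mathbb D\times[0,1]$ and agent 2 chooses $(x,u)\in\mathbb D\times[0,2]$. Their maps are
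$$G_1=\big(z-x\cos(\pi ab),\ y-1+|x|\big),\qquad G_2=\big(u(x-e^{11\mathrm ib/u}),\ u-|z|-y\big),$$
extended by continuity to $u=0$. A solution, in the sense of Definition 1.1 below, satisfies
$$z(a)=\int_0^1x(b)\cos(\pi ab)\,db,\qquad y=1-\int_0^1|x(b)|\,db,\qquad u=\mathbb E|z|+y .$$
If $u=0$, then $|x|=1$ almost everywhere and all cosine coefficients of $x$ vanish, which is impossible. If $u>0$, then $x(b)=e^{\mathrm i\ell b}$ with $\ell=11/u$, and $y=0$. We have $|z(a)|\le4/\ell$ when $\pi a\le\ell/2$, and $\mathbb P(\pi a>\ell/2)\le2\pi/\ell$. Hence $u\le(4+2\pi)/\ell<u$. So there is no solution.

This raises the question answered here: *for which information structures does almost-sure coercivity imply solvability?*

**Contributions.**

**(i) Sufficiency.** Under sequential information, every almost-surely coercive problem is solvable. This covers non-monotone multistage problems with arbitrary distributions, unbounded sets, multi-valued maps and random decision dates.

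**(ii) Necessity.** Every information structure that is not sequential carries an unsolvable problem on a cube. This is the main part of the paper. Nothing is assumed about the joint law of the signals, which may be singular and may mix discrete and continuous parts.

**(iii) Applications.** Sequentiality is characterized by a peeling procedure on the agents' types. We give explicit answers for signals with a positive joint density and for linear signals. In both families the counterexamples are single-valued.

**Remark.** The theorem concerns a guarantee for all maps. Special classes, such as monotone maps, may be solvable on other structures. On unbounded sets our coercivity assumption is stronger than that of [18], while on compact sets it is just integrable boundedness. In full generality, our counterexamples either are multi-valued or use a recourse variable.

**Background and literature review.** Multistage stochastic variational inequalities were introduced by Rockafellar and Wets [19]. The treatments known to us work with finitely many scenarios [5, 19] or rely on monotonicity [4, 23]. Ponosov [17] obtains adapted fixed points without monotonicity, but on an enlarged probability space.

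The closest results come from Bayesian games. Jacobovic, Levy and Solan [13] prove that finite-action games with nested information have equilibria. Our sufficiency proof uses their finite approximation of beliefs, together with a conditional form of the multidimensional Fatou lemma, proved by Balder's method [2]. Absolutely continuous information gives equilibria in randomized strategies [15], but not always in pure ones [14]. He and Sun [10] characterize pure existence in finite-action games by restricting the information on which payoffs may depend. Monotonicity or a concave potential gives existence for general information [8, 22].

Simon [21] and Hellman [11] constructed games without measurable equilibria. For purely atomic beliefs, Hellman and Levy [12] showed that a smooth common knowledge relation gives existence, and that each non-smooth relation arises from some type space on which existence fails. Our converse applies to each given structure, atomic or not.

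Two further ideas have earlier sources. The cocycle in Lemma 10 is a standard construction from almost invariant sets (see [20]), and Ochs and Oseledets [16] used cocycles to rule out random fixed points. The peeling procedure and Lemma 9 were suggested by normal spanning trees of infinite graphs and their obstructions [6].

### 1.1 Formulation

Let $(\Omega,\mathcal F,\mathbb P)$ be a standard Borel probability space. Agent $i\in\{1,\dots,m\}$ observes a Borel signal $\tau_i:\Omega\to V_i$, where $V_i$ is standard Borel. Put $\mathcal F_i=\sigma(\tau_i)$. We call $(\mathcal F_1,\dots,\mathcal F_m)$ an *information structure*. Sets, functions and $\sigma$-algebras are identified up to null sets.

Let $K=\prod_iK_i\subseteq\mathbb R^n$. A random vector $x=(x_1,\dots,x_m)$ is *admissible* if each $x_i$ is $\mathcal F_i$-measurable with values in $K_i$.

**Definition 1.1 (SVI$(K,\Phi)$).** Given $\Phi:K\times\Omega\rightrightarrows\mathbb R^n$, find an admissible $x$ and an integrable $w$ such that, almost surely,
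$$w\in\Phi(x,\omega),\qquad (y-x_i)^T\,\mathbb E[w_i\mid\mathcal F_i]\ge0\quad\text{for all }y\in K_i\text{ and all }i .$$

For one uninformed agent this is the multi-valued problem of [18]. When $K=\mathbb R^n_+$ it is a stochastic complementarity problem.

**Definition 1.2 (Sequential information).** The information structure is *sequential* if there are random elements $\xi_0,\xi_1,\dots$ of standard Borel spaces and random dates $d_1,\dots,d_m\in\{0,1,\dots\}$ such that
$$\mathcal F_i=\sigma(d_i,\xi_0,\dots,\xi_{d_i})\qquad\text{for every }i .$$

The dates need not be bounded, ordered, or stopping times.

Section 2 collects assumptions and tools. Section 3 states the main theorem and proves sufficiency, and Section 4 proves necessity. Section 5 returns to the examples.

## 2 Assumptions, examples, and background

### 2.1 Assumptions

**Assumption 1 (Regularity).** Each $K_i$ is nonempty, closed and convex. The map $\Phi$ has nonempty compact convex values, is upper semicontinuous in $x$, and is measurable in $\omega$.

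**Assumption 2 (Almost-sure coercivity).** There is an $x^{\rm ref}\in K$ such that:

1. almost surely, $\min_{w\in\Phi(x,\omega)}w^T(x-x^{\rm ref})\to\infty$ as $|x|\to\infty$ in $K$;
2. for every $\varepsilon>0$ there is an integrable $u_\varepsilon\ge0$ such that, almost surely,
$$|w|\le\varepsilon\,w^T(x-x^{\rm ref})+u_\varepsilon(\omega)\qquad\text{for all }x\in K,\ w\in\Phi(x,\omega).$$

Both conditions hold if $w^T(x-x^{\rm ref})\ge c|x|^p-u(\omega)$ and $|w|\le C|x|^q+u(\omega)$, where $c>0$, $0\le q<p$ and $u$ is integrable. For compact $K$, Assumption 2 says that $\Phi$ is bounded by an integrable function of $\omega$.

### 2.2 Examples

**Multistage problems and recourse.** If $\mathcal F_1\subseteq\dots\subseteq\mathcal F_m$, Definition 1.1 is a multistage problem with stagewise constraint sets. To *add recourse* to any structure is to add an agent $0$ with $\mathcal F_0=\mathcal F$.

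**Convex Nash games with private signals.** Player $i$ chooses an $\mathcal F_i$-measurable $x_i$ in a compact convex set $K_i$ to minimize $\mathbb E[\theta_i(x,\omega)]$. The cost $\theta_i$ is measurable in $\omega$, continuous in $x\in\mathbb R^n$, convex in $x_i$, and integrably bounded on bounded sets. The map $\Phi=\prod_i\partial_{x_i}\theta_i$ satisfies Assumptions 1 and 2. By the subgradient inequality, each solution of SVI$(K,\Phi)$ is a pure equilibrium.

### 2.3 Background on conditional laws and limits

For random elements $X,Y$ of standard Borel spaces, let $p(X\mid Y)$ be the mass that the conditional law of $X$ given $Y$ assigns to the realized value of $X$. Disintegration and measurable enumeration of atoms give two facts.

**(P1)** We have $p(X\mid Y)>0$ on every event $\{X=\varphi(Y)\}$ with $\varphi$ Borel. Countably many such events cover $\{p(X\mid Y)>0\}$.

**(P2)** If $Y$ is a function of $X$ and $Z$ is a function of $Y$, then $p(X\mid Z)=p(X\mid Y)\,p(Y\mid Z)$.

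**Lemma 1 (Random signs).** Let $\phi$ be a complex random variable with $|\phi|\le1$ that vanishes where $p(X\mid Y)>0$. For every $\delta>0$ there is a Borel function $\sigma$ with values $\pm1$ such that $\mathbb E\big|\mathbb E[\phi\,\sigma(X)\mid Y]\big|\le\delta$.

*Proof.* Take refining finite partitions of the range of $X$ that separate points. Give the cells $A$ of one partition independent fair signs. The average of $\mathbb E|\mathbb E[\phi\sigma(X)\mid Y]|^2$ over the signs is
$$\mathbb E\sum_A\big|\mathbb E[\phi1_A(X)\mid Y]\big|^2\le\mathbb E\Big[|\phi|\sum_A1_A(X)\,\mathbb P(X\in A\mid Y)\Big].$$
Under refinement, the right side tends to $\mathbb E[|\phi|\,p(X\mid Y)]=0$. ∎

We use measurable selection and Filippov's implicit function theorem [1, Ch. 8], and the following standard results. Here $\mathcal G\subseteq\mathcal H$ are $\sigma$-algebras and $(Z^\nu)$ is an $\mathcal H$-measurable sequence in a compact metric space.

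**(B1) Random subsequences.** The set $L(\omega)$ of cluster points of $(Z^\nu(\omega))$ is a measurable compact-valued map. Each $\mathcal H$-measurable selection of $L$ is the limit along some $\mathcal H$-measurable indices $\nu_1<\nu_2<\cdots$.

**(B2) Young measures [3].** There are a deterministic subsequence and an $\mathcal H$-measurable random probability $\lambda$, carried by $L$, such that $\mathbb E[1_A\varphi(Z^\nu)]\to\mathbb E[1_A\int\varphi\,d\lambda]$ for all $A\in\mathcal H$ and all continuous $\varphi$.

**(B3) Conditional Lyapunov theorem [7].** A *$\mathcal G$-atom* is a non-null set in $\mathcal H$ on which $\mathcal G$ and $\mathcal H$ have the same trace. Suppose $A\in\mathcal H$ contains no $\mathcal G$-atom. Let $\Gamma$ be a bounded $\mathcal H$-measurable map on $A$ with nonempty compact values in $\mathbb R^d$. For each measurable selection $\bar\gamma$ of $\operatorname{conv}\Gamma$ there is a measurable selection $\gamma$ of $\Gamma$ with $\mathbb E[1_A\gamma\mid\mathcal G]=\mathbb E[1_A\bar\gamma\mid\mathcal G]$.

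## 3 Solvability under sequential information

**Theorem 2 (Characterization of solvability).** For any information structure, the following are equivalent. In (b)–(e), the dimensions of the decisions are arbitrary but finite.

- **(a)** The structure is sequential.
- **(b)** Every SVI$(K,\Phi)$ satisfying Assumptions 1 and 2 is solvable.
- **(c)** Every stochastic complementarity problem satisfying Assumptions 1 and 2 is solvable.
- **(d)** With recourse added, every problem on a cube with a single-valued, integrably bounded Carathéodory map is solvable.
- **(e)** With one fully informed player added, every convex Nash game has a pure equilibrium.

In this section we assume (a). Let $\bar d=\max_id_i$. Append to $\xi_k$ an entry that equals $\omega$ if $k>\bar d$ and a fixed dummy symbol otherwise. This changes none of the $\mathcal F_i$. Taking $d_0=\bar d+1$ shows that the structure remains sequential when recourse is added. It therefore suffices to prove (b).

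With this modification, $\mathcal G_k=\sigma(\xi_0,\dots,\xi_k)$ contains every event included in $\{\bar d<k\}$. On $\{d_i=k\}$, the $\sigma$-algebras $\mathcal F_i$ and $\mathcal G_k$ have the same trace, so
$$\mathbb E[w\mid\mathcal F_i]=\frac{\mathbb E[w1_{\{d_i=k\}}\mid\mathcal G_k]}{\mathbb P(d_i=k\mid\mathcal G_k)}\qquad\text{on }\{d_i=k\}.\tag{1}$$

The next two lemmas are proved in the appendix.

**Lemma 3 (Approximate solutions).** Let $K$ be compact and let $G(x,\omega)=\sum_a\chi_a(x)w_a(\omega)$, where $(\chi_a)$ is a finite continuous partition of unity and each $w_a$ is integrable. Then admissible vectors $x$ can make the expectation of
$$\operatorname{gap}(x)=\sum_i\max_{y\in K_i}(x_i-y)^T\mathbb E[G_i(x,\cdot)\mid\mathcal F_i]$$
arbitrarily small.

**Lemma 4 (Conditional Fatou lemma).** Let $\mathcal G\subseteq\mathcal H$. Let $(Y^\nu,M^\nu,\zeta^\nu)$ be $\mathcal H$-measurable with values in $S\times\mathbb R^d\times[0,\infty)$, where $S$ is compact metric. Suppose that:

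1. for every $\varepsilon>0$ there is an integrable $\mathcal H$-measurable $U_\varepsilon$ with $|M^\nu|\le\varepsilon\zeta^\nu+U_\varepsilon$;
2. almost surely, $\mathbb E[M^\nu\mid\mathcal G]\to M^*$ and $\mathbb E[\zeta^\nu\mid\mathcal G]\to\zeta^*$, with $\zeta^*$ integrable.

Then the triple converges almost surely along an $\mathcal H$-measurable subsequence to some $(Y,M,\zeta)$ with $\mathbb E[M\mid\mathcal G]=M^*$ and $\mathbb E[\zeta\mid\mathcal G]\le\zeta^*$.

**Proposition 5 (Passage to the limit).** Let $x^\nu$ be admissible. Suppose $\zeta^\nu\ge0$, $\mathbb E\zeta^\nu\le C$, and $|w^\nu|\le\varepsilon\zeta^\nu+u_\varepsilon$ for every $\varepsilon>0$, with $u_\varepsilon$ integrable. Then there are $\mathcal F_i$-measurable $x_i\in K_i\cup\{\infty\}$ and integrable $w,\zeta$ such that, almost surely,
$$\big(x,w,\zeta,(\mathbb E[w_i\mid\mathcal F_i])_i\big)\ \text{ is a cluster point of }\ \big(x^\nu,w^\nu,\zeta^\nu,(\mathbb E[w^\nu_i\mid\mathcal F_i])_i\big).$$

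*Proof.* Choose $\mathcal G_k$-measurable $y^\nu_{ik}$ equal to $x_i^\nu$ on $\{d_i=k\}$. Put
$$\zeta_k^\nu=\mathbb E[\zeta^\nu\mid\mathcal G_k],\qquad M^\nu_{k,il}=\mathbb E[w_i^\nu1_{\{d_i=l\}}\mid\mathcal G_k]\quad(l\le k).$$
We construct nested subsequences. The $k$th is $\mathcal G_k$-measurable and makes $y^\nu_{ik}$, $\zeta^\nu_k$ and $M^\nu_{k,il}$ converge. Start with a trivial $\mathcal G_{-1}$ and a subsequence along which $\mathbb E\zeta^\nu$ converges.

Reindexing by $\mathcal G_{k-1}$-measurable integers commutes with $\mathbb E[\,\cdot\mid\mathcal G_{k-1}]$. So Lemma 4 applies along the $(k-1)$th subsequence, with $\mathcal G=\mathcal G_{k-1}$ and $\mathcal H=\mathcal G_k$. The scalar variable is $\zeta^\nu_k$, and the vector variable consists of the $M^\nu_{k,il}$ with $l<k$. The compact variable consists of the $y^\nu_{ik}$ and $M^\nu_{k,ik}$, in one-point compactifications. The limits satisfy
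$$\mathbb E\zeta_k\le C,\qquad|M_{k,il}|\le\varepsilon\zeta_k+\mathbb E[u_\varepsilon\mid\mathcal G_k],\qquad\mathbb E[M_{k,il}\mid\mathcal G_{k-1}]=M_{k-1,il}\quad(l<k).$$
Hence $(M_{k,il})_{k\ge l}$ is a uniformly integrable martingale.

On $\{\bar d<k\}$ we have $\zeta^\nu_k=\zeta^\nu$ and $M^\nu_{k,il}=w^\nu_i1_{\{d_i=l\}}$. On that event, $(x^\nu,w^\nu,\zeta^\nu)$ therefore converges along the $k$th subsequence. The limit $(x,w,\zeta)$ does not depend on $k>\bar d$, because the subsequences are nested. The variable $x_i=y_{i,d_i}$ is $\mathcal F_i$-measurable, and $\mathbb E\zeta\le C$ by Fatou's lemma.

The martingale $M_{k,il}$ eventually equals $w_i1_{\{d_i=l\}}$, so $M_{l,il}=\mathbb E[w_i1_{\{d_i=l\}}\mid\mathcal G_l]$. By (1), the conditional expectations also converge along the subsequence with index $\bar d+1$, and their limits are $\mathbb E[w_i\mid\mathcal F_i]$. ∎

**Proposition 6 (Solvability of SVI$(K,\Phi)$).** Statement (a) implies statement (b).

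*Proof.* Let $K^\nu_i=\{y\in K_i:|y-x^{\rm ref}_i|\le\nu\}$. Take a finite continuous partition of unity $(\chi_a)$ on $K^\nu=\prod_iK_i^\nu$, indexed by points $a\in K^\nu$, with $\chi_a$ supported within distance $1/(2\nu)$ of $a$. Choose measurable $w_a\in\Phi(a,\cdot)$. These are integrable, by Assumption 2 with $\varepsilon$ small. Lemma 3 gives an admissible $x^\nu\in K^\nu$ whose expected gap on $K^\nu$ is at most $2^{-\nu}$. In particular, the gaps tend to zero almost surely. Put
$$w^\nu=\sum_a\chi_a(x^\nu)w_a,\qquad\zeta^\nu=\sum_a\chi_a(x^\nu)\big[w_a^T(a-x^{\rm ref})+u_1\big].$$
Assumption 2 gives $\zeta^\nu\ge\sum_a\chi_a(x^\nu)|w_a|$ and $|w^\nu|\le\varepsilon\zeta^\nu+u_\varepsilon$. Consequently
$$\zeta^\nu\le(w^\nu)^T(x^\nu-x^{\rm ref})+\tfrac12\zeta^\nu+u_1 .$$
Testing the gap at $x^{\rm ref}$ yields $\mathbb E\zeta^\nu\le2+2\mathbb Eu_1$.

Take $(x,w,\zeta)$ from Proposition 5 and argue at a typical $\omega$. Since $\zeta<\infty$, the first part of Assumption 2 shows that $x$ is finite. Upper semicontinuity and convexity give $w\in\Phi(x,\omega)$. Since the gaps vanish in the limit, the inequalities of Definition 1.1 hold. ∎

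## 4 Necessity of sequential information

We view the agents' types as vertices of a graph, in which two types are joined when they occur in the same scenario. We first show that solvability forces every component of every subgraph to contain a vertex of positive conditional mass. Removing such vertices repeatedly then produces the process $(\xi_k)$.

### 4.1 Networks

A *network* consists of a standard probability space $(E,\mathbb Q)$ of edges, a measure-preserving Borel involution $e\mapsto\bar e$, and a Borel map $s:E\to V$ to a standard Borel space of vertices. Put $t(e)=s(\bar e)$, and let $\mu$ be the common law of $s$ and $t$. Using a fixed disintegration, write
$$\langle g\rangle(v)=\mathbb E_{\mathbb Q}[g\mid s=v].$$

A *system* consists of a Borel map $\beta:E\to\mathbb R^n$ and a Carathéodory map $g:E\times[0,1]^n\times[0,1]^n\to\mathbb R^n$ such that $\gamma=|\beta|+\sup|g|$ satisfies $\langle\gamma\rangle<\infty$. A *solution* is a pair of Borel maps $x:V\to[0,1]^n$ and $f:E\to[-1,1]$ such that, almost everywhere,
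$$f(\bar e)=-f(e),\qquad f\cdot\big(x^1(s)-x^1(t)\big)=|x^1(s)-x^1(t)|,\tag{2}$$
$$(y-x(v))^T\big\langle g(\cdot,x(s),x(t))+\beta f\big\rangle(v)\ge0\qquad\text{for all }y\in[0,1]^n.\tag{3}$$
Here $x^1$ is the first coordinate. The network is *solvable* if every system has a solution.

We use three elementary observations.

- Dividing $g$ and $\beta$ by $1+\langle\gamma\rangle(s)$ makes $\gamma$ integrable without changing the solutions.
- Inequality (3) splits by coordinates. By rescaling, any coordinate after the first may range over a compact interval whose endpoints are Borel functions of $v$.
- If $\langle h\rangle$ always lies in the range of a coordinate $y$, then the integrand $y(s)-h$ imposes the equation $y=\langle h\rangle$.

The network of an information structure has $E=\Omega\times\{1,\dots,m\}^2$, with $\mathbb Q$ the product of $\mathbb P$ and the uniform law. The involution exchanges the two indices, $V=\bigsqcup_iV_i$, and $s(\omega,i,j)=\tau_i(\omega)$.

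**Lemma 7.** Each of (b)–(e) implies that this network is solvable.

*Proof.* Take a system with $\gamma$ integrable. For an antisymmetric matrix $f$ with entries in $[-1,1]$, put
$$G_i(x,f,\omega)=\frac1m\sum_j\big[g((\omega,i,j),x_i,x_j)+\beta(\omega,i,j)f_{ij}\big].$$
Let $\Phi(x,\omega)$ consist of the vectors $G(x,f,\omega)$ for which $f_{ij}(x^1_i-x^1_j)=|x^1_i-x^1_j|$ for all $i,j$. This map satisfies Assumptions 1 and 2 on the unit cube. By Filippov's theorem, a solution of this problem gives a solution of the system. This settles case (b).

For (c), let $\Pi$ be the projection onto the cube and let $k\ge1$ be an integrable bound for $\Phi$. On the orthant, the map $\Phi(\Pi x,\omega)+k(\omega)(x-\Pi x)$ satisfies both assumptions with $x^{\rm ref}=0$. If $x$ solves its complementarity problem, then $\Pi x$ solves the problem on the cube, as one checks coordinate by coordinate.

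For (d), let agent $0$ choose $(f_{ij})_{i<j}$, with map $(x^1_j-x^1_i)_{i<j}$.

For (e), let player $0$ choose $f$ and a point $y$ of the cube, at cost $|y-x|^2-\sum_{i<j}f_{ij}(x^1_i-x^1_j)$. Give player $i$ the cost $x_i^TG_i(\Pi y,f,\omega)$. In an equilibrium $y=x$, and (2) and (3) hold. ∎

### 4.2 A closure principle

In Example 1, the number $u$ measures an error, and any positive value of $u$ forces a smaller error. In a general network no vertex can observe a global error. Each vertex therefore keeps its own $u$, and the term $f$ holds these values together.

**Proposition 8 (Closure principle).** Consider a solvable network and let $C=[-1,1]^n$. Let $h:E\times C\times C\to\mathbb R^d$ be bounded, Borel, and uniformly Lipschitz in its last two arguments. Put $H(x)=\langle h(\cdot,x(s),x(t))\rangle$. Let $r_\ell:V\to C$, $\ell\ge0$, be Borel maps that are uniformly Lipschitz in $\ell$. If $H(r_\ell)\to0$ almost everywhere as $\ell\to\infty$, then $H(x)=0$ for some Borel $x:V\to C$.

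*Proof.* Scale so that $|h|\le1$, and let $L$ bound both Lipschitz constants. For $u\in(0,1]$ put $z(u,v)=|H(r_{-\log u})(v)|$, and put $z(0,v)=0$. For almost every $v$, this function is continuous in $u$.

Consider the system with unknowns $u\in[0,1]$ (the first coordinate), $x\in C$ and $w\in[-1,1]^d$, and with respective integrands
$$f+\tfrac14\big[u(s)+z(u(s),s)-|w(s)|\big],\qquad u(s)\big[x(s)-r_{-\log u(s)}(s)\big],\qquad w(s)-h(e,x(s),x(t)).$$
The second integrand is defined to be $0$ at $u(s)=0$, which makes it continuous. In a solution, $w=H(x)$, and $x(v)=r_{-\log u(v)}(v)$ wherever $u(v)>0$. Moreover, the function
$$A=\langle f\rangle+\tfrac14\big[u+z(u,\cdot)-|w|\big]$$
is nonpositive where $u>0$ and nonnegative where $u=0$.

For $0<a\le1$, let $S_a=\{u>a\}$ and $P(a)=\mathbb Q(s\in S_a,\ t\notin S_a)$. By (2), the edges inside $S_a$ cancel and $f=1$ on the edges leaving it. Thus $\int_{S_a}\langle f\rangle\,d\mu=P(a)$.

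At a vertex $v\in S_a$, compare $H(x)(v)$ with $H(r_{-\log u(v)})(v)$. The two integrands differ by at most $2$ on edges leaving $S_a$, and by at most $L^2|\log u(s)-\log u(t)|$ on the other edges. Also,
$$\int_{\{s,t\in S_a\}}|\log u(s)-\log u(t)|\,d\mathbb Q\le2\int_a^1P(b)\frac{db}b,$$
since the integrand on the left is the $db/b$-measure of the set of $b\ge a$ for which exactly one endpoint lies in $S_b$. Integrating $A\le0$ over $S_a$ now gives
$$P(a)+\frac14\int_{S_a}u\,d\mu\le\frac12P(a)+\frac{L^2}2\int_a^1P(b)\frac{db}b .$$
Gronwall's inequality, applied downward from $a=1$, gives $P\equiv0$. Then $\int_{S_a}u\,d\mu=0$ for all $a$, so $u=0$.

It follows that $|w|\le4\langle f\rangle$. Since $f$ is antisymmetric, $\int\langle f\rangle\,d\mu=0$. Hence $H(x)=w=0$. ∎

**Lemma 9 (Diffuse edges).** In a solvable network, let $F\subseteq E$ be a set on which $p(t\mid s)=0$.

1. If $A_1,A_2,\dots\subseteq V$ are disjoint, then for almost every $v$ only finitely many of the numbers $a_k(v)=\mathbb Q(F\cap\{s\in A_k\}\mid t=v)$ are positive.
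2. If $F$ is symmetric, that is, $\bar F=F$, then $F$ is null.

*Proof.* (1) Suppose infinitely many $a_k$ are positive at each point of a non-null set $B$. Merge consecutive sets $A_k$ into finite blocks and choose $\delta_k>0$ so that, after merging, $a_k\ge\delta_k$ on $B$ outside a set of measure $4^{-k}\mu(B)$. After shrinking $B$, we have $a_k\ge\delta_k$ on $B$ for all $k$.

Let $(S_k)$ enumerate a countable algebra generating the Borel sets of $V$. Define
$$\psi=\delta_k\,1_{B\cap S_k}(t)/a_k(t)\quad\text{on }F\cap\{s\in A_k\},$$
and $\psi=0$ elsewhere. Then $0\le\psi\le1$. For $\xi,\eta\in[-1,1]^2$, put
$$h(e,\xi,\eta)=\big(\psi(e)\eta,\ (\tfrac12-|\xi|_\infty)^+\big).$$

By Lemma 1 there are signs $\sigma_k:V\to\{\pm1\}$ with $\int|\langle\psi\sigma_k(t)\rangle|\,d\mu\le2^{-k}$. Let $r_k=(\sigma_k,0)$ for even $k$ and $r_k=(0,\sigma_k)$ for odd $k$, and interpolate linearly. Then $|r_\ell|_\infty\ge\frac12$, and $H(r_\ell)\to0$ almost everywhere.

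Proposition 8 gives $x$ with $|x|_\infty\ge\frac12$ and $\langle\psi x(t)\rangle=0$. Integrating the last identity over $A_k$ gives $\delta_k\int_{B\cap S_k}x\,d\mu=0$ for every $k$. So $x=0$ on $B$, a contradiction.

(2) By symmetry, $p(s\mid t)=0$ on $F$. Hence the measures $\lambda_v=\mathbb Q(F\cap\{s\in\cdot\}\mid t=v)$ are nonatomic. If $F$ is not null, they are nonzero for $v$ in a non-null set $B$.

Suppose $\lambda_v(U)>0$ for all $v$ in a set $B'$. As finite partitions of $U$ are refined to separate points, the number of cells charged by $\lambda_v$ tends to infinity. Assign the cells to two groups by fair coin tosses. This yields a splitting $U=A\sqcup U'$ in which $\lambda_v$ charges both parts, for all $v\in B'$ outside a set of arbitrarily small measure.

Start with $U=V$ and repeat on $U'$, keeping the total loss below $\mu(B)$. The resulting sets $A_1,A_2,\dots$ contradict part 1. ∎

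### 4.3 Roots

Let $D\subseteq E$ be symmetric. A Borel function $\varphi$ on $V$ is *$D$-invariant* if $\varphi(s)=\varphi(t)$ almost everywhere on $D$. The invariant sets form a $\sigma$-algebra $\mathcal C(D)$, which is generated by some Borel map $c_D$. The *components* of $D$ are the conditional laws of $v\sim\mu$ given $c_D$.

A *root map* for $D$ is a Borel map $\rho:V\to V$ such that
$$\rho\circ\rho=\rho,\qquad\rho_*\mu\ll\mu,\qquad\sigma(\rho)=\mathcal C(D).$$
Its fixed points are the *roots*, and $D$ is *rooted* if it has a root map. The second condition lets us evaluate almost-everywhere identities at $\rho(v)$. Every invariant $\varphi$ satisfies $\varphi=\varphi\circ\rho$.

The set $D$ is rooted if and only if almost every component has an atom. Indeed, roots are atoms by (P1). Conversely, we may send each vertex to the heaviest atom of its component, breaking ties by a fixed Borel order.

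We need one more fact.

**(P3)** Let $D'\subseteq D$ have a root map $\rho'$. If $p(v\mid c_D)=0$ on a $D'$-invariant set $U$, then $p(\rho'\mid c_D)=0$ on $U$.

To see this, write $p(v\mid c_D)=p(v\mid\rho')\,p(\rho'\mid c_D)$ by (P2). The first factor is positive at the roots. The second is $D'$-invariant and vanishes at the roots in $U$, so it vanishes on $U$.

**Lemma 10 (Increasing unions).** In a solvable network, the union $D$ of rooted sets $D_1\subseteq D_2\subseteq\cdots$ is rooted.

*Proof.* Suppose the union $U$ of the atomless components of $D$ is not null. Let $\rho_k$ be a root map for $D_k$. By (P3), $p(\rho_k\mid c_D)=0$ on $U$. Note that $\mathcal C(D_k)\downarrow\mathcal C(D)$.

Let $(\phi_j)$ be $L^1$-dense among the complex functions of modulus one on $V$. Put $r_0=1$ and $k_1=1$. Given $r_{j-1}$ and $k_j$, Lemma 1 provides a $D_{k_j}$-invariant sign function $\sigma_j$ such that $r_j=r_{j-1}\sigma_j$ satisfies
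$$\big\|\mathbb E_\mu[1_U\bar\phi_jr_j\mid\mathcal C(D)]\big\|_1\le\mu(U)/4 .$$
By reverse martingale convergence, choose $k_{j+1}>k_j$ with
$$\big\|\mathbb E_\mu[1_U\bar\phi_jr_j\mid\mathcal C(D_{k_{j+1}})]\big\|_1\le\mu(U)/2.\tag{4}$$

Every $\sigma_l$ with $l>j$ is $D_{k_{j+1}}$-invariant. So there is a function $\kappa:D\to\{\pm1\}$ with $\kappa=r_j(s)r_j(t)$ on $D_{k_{j+1}}$ for every $j$. Identifying $\mathbb R^2$ with $\mathbb C$, put
$$h(e,\xi,\eta)=\big(1_D(e)|\xi-\kappa(e)\eta|,\ |\xi|-1\big),$$
$$r_\ell=r_j\exp\big(\mathrm i\pi(\ell-j)1_{\{\sigma_{j+1}=-1\}}\big)\qquad(j\le\ell\le j+1).$$
For $\ell\ge j$ we have $r_\ell(s)=\kappa\,r_\ell(t)$ on $D_{k_{j+1}}$. Dominated convergence gives $H(r_\ell)\to0$ almost everywhere.

Proposition 8 yields $x$ with $|x|=1$ and $x(s)=\kappa\,x(t)$ on $D$. Then $xr_j$ is $D_{k_{j+1}}$-invariant, and (4) gives
$$\Big|\int_U\bar\phi_jx\,d\mu\Big|=\Big|\int_U\bar\phi_jr_j\cdot xr_j\,d\mu\Big|\le\mu(U)/2\qquad\text{for all }j .$$
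This fails when $\phi_j$ is close to $x$. ∎

**Lemma 11 (Contraction).** Let $\rho$ be a root map for a set $D$ in a solvable network. Then the network with the same edges and with source map $\rho\circ s$ is solvable.

*Proof.* We let each root collect the data of its component and broadcast its decision.

Let $\Lambda_0$ be the set of roots. Let $\Lambda_{k+1}$ consist of the vertices outside $\Lambda_0\cup\dots\cup\Lambda_k$ at which $\langle1_D1_{\Lambda_k}(t)\rangle>0$. The union of these layers is $D$-invariant and contains the roots, so it is all of $V$. Define
$$q=\frac{1_D1_{\Lambda_k}(t)}{\langle1_D1_{\Lambda_k}(t)\rangle(s)}\quad\text{on }\{s\in\Lambda_{k+1}\},\qquad q=0\quad\text{on }\{s\in\Lambda_0\}.$$
Put $Tx=\langle q\,x(t)\rangle$ and $T^*y=\langle q(\bar e)\,y(t)\rangle$. Reversing edges shows that, for bounded $D$-invariant $\varphi$ and integrable $y$,
$$\int_{\Lambda_k}\varphi\,T^*y\,d\mu=\int_{\Lambda_{k+1}}\varphi\,y\,d\mu.\tag{5}$$

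Take a system $(g,\beta)$ on the contracted network, with $\gamma$ integrable. Let $b=\sum_{j\ge0}(T^*)^j(1+\langle\gamma\rangle)$. By (5),
$$\int_{\Lambda_k}b\,d\mu=\sum_{j\ge k}\int_{\Lambda_j}(1+\langle\gamma\rangle)\,d\mu,$$
which is finite and tends to $0$ as $k\to\infty$. Also $b=1+\langle\gamma\rangle+T^*b$.

On the original network, take unknowns $x\in[0,1]^n$ and $y\in[-b,b]^n$. Give $x$ the integrand $q\,(x(s)-x(t))+1_{\Lambda_0}(s)y(s)$, and impose
$$y=\langle g(\cdot,x(s),x(t))+\beta f\rangle+T^*y .$$
The identity for $b$ shows that this is a system and that the right side stays in $[-b,b]^n$.

In a solution, $x=Tx$ off $\Lambda_0$. Induction over the layers gives $x=x\circ\rho$. At the roots, $(x'-x)^Ty\ge0$ for all $x'\in[0,1]^n$. Integrating the equation for $y$ over the layers and telescoping with (5), we obtain
$$\int_{\Lambda_0}\varphi\,y\,d\mu=\int\varphi(s)\big[g(\cdot,x(s),x(t))+\beta f\big]\,d\mathbb Q$$
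for every bounded invariant $\varphi$. The remainder vanishes because $\int_{\Lambda_k}b\,d\mu\to0$.

The measures $\mu|_{\Lambda_0}$ and $\rho_*\mu$ are equivalent. Hence the conditional expectation of $g+\beta f$ given $\rho\circ s$ is a positive multiple of $y$ at the root. So $(x,f)$ solves the contracted system. ∎

**Proposition 12 (Existence of roots).** In a solvable network, every symmetric set $D$ is rooted.

*Proof.* The empty set is rooted by the identity. Enlarge it successively within $D$, choosing at step $k$ a rooted superset whose measure is within $1/k$ of the supremum over such supersets. By Lemma 10, the union $D'$ is a maximal rooted subset of $D$. Let $\rho$ be its root map, and put
$$s'=\rho\circ s,\qquad t'=\rho\circ t,\qquad F=\{e\in D:s'\ne t'\}.$$

We claim that $p(t'\mid s')=0$ on $F$. Suppose not. By (P1), and since countably many Borel sets separate points, there are a Borel map $\varphi_0$ and a Borel set $S$ such that
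$$J=\{e\in F:\ s'\in S,\ t'=\varphi_0(s')\notin S\}$$
is not null. Let $S_0=\{y\in S:\mathbb Q(J\mid s'=y)>0\}$. Let $\varphi$ equal $\varphi_0$ on $S_0$ and the identity elsewhere. We check that $\varphi\circ\rho$ is a root map for $D''=D'\cup J\cup\bar J$.

- For $\rho_*\mu$-almost every $y\in S_0$, the point $\varphi(y)$ is a root outside $S$. So $\varphi\circ\rho$ is idempotent.
- If $\mu(N)=0$, almost every edge has $t'\notin N$. So $\varphi(y)\notin N$ for almost every $y\in S_0$, and $(\varphi\circ\rho)_*\mu\ll\mu$.
- The map $\varphi\circ\rho$ is $D''$-invariant. Conversely, a $D''$-invariant function $\psi$ satisfies $\psi=\psi\circ\rho$, and $\psi(s')=\psi(t')$ on $J$. Hence $\psi=\psi\circ\varphi\circ\rho$.

This contradicts the maximality of $D'$ and proves the claim.

The contracted network is solvable by Lemma 11, so $F$ is null by part 2 of Lemma 9. Thus $\rho$ is $D$-invariant, and it is a root map for $D$. ∎

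### 4.4 Peeling

The *peeling procedure* starts from $W_0=V$. Given $W_k$, let $D_k=\{s,t\in W_k\}$. The procedure *stalls* if $D_k$ is not rooted. Otherwise, let $\rho_k$ send each vertex to the heaviest atom of its component, and put
$$R_k=\{v\in W_k:\rho_k(v)=v\},\qquad W_{k+1}=W_k\setminus R_k .$$
Vertices outside $W_k$ are fixed by $\rho_k$, and $\rho_k$ maps $W_k$ into $R_k$. The procedure *succeeds* if it never stalls and $W_\infty=\bigcap_kW_k$ is null.

**Proposition 13 (Success of peeling).** In a solvable network, the peeling procedure succeeds.

*Proof.* It never stalls, by Proposition 12. Suppose $W_\infty$ is not null, and put $\alpha_k=p(v\mid\rho_k)$.

We first show that $\alpha_k=0$ on $W_\infty$. For $j\ge k$, (P2) gives $\alpha_k=\alpha_j\cdot p(\rho_j\mid\rho_k)$, and the last factor is $D_j$-invariant. Since $\rho_j(v)$ is the heaviest atom of its component, it follows that
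$$\alpha_k(\rho_j(v))\ge\alpha_k(v).$$
For $v\in W_\infty$, the points $\rho_j(v)\in R_j$ with $j\ge k$ are distinct, and they lie in the same component of $D_k$. That component has total mass one, so $\alpha_k(v)=0$.

By Proposition 12, the set $D_\infty=\{s,t\in W_\infty\}$ has a root map $\rho_\infty$, which fixes the vertices outside $W_\infty$. By (P3),
$$p(\rho_\infty\mid\rho_k)=0\quad\text{on }W_\infty,\text{ for every }k.\tag{6}$$
Contract $D_\infty$, writing $s'=\rho_\infty\circ s$ and $t'=\rho_\infty\circ t$. Let $F=\{s\notin W_\infty,\ t\in W_\infty\}$. An edge of $F$ with $s\in R_k$ belongs to $D_k$, so $s'=s=\rho_k(t)$.

If $t'=\varphi(s')$ held on a non-null set of such edges, then $\rho_\infty=\varphi\circ\rho_k$ would hold on a non-null subset of $W_\infty$. This contradicts (6) and (P1). Hence $p(t'\mid s')=0$ on $F$.

Apply part 1 of Lemma 9 to the contracted network, with $A_k=R_k$. For some $k$, the set
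$$B=\big\{v\in W_\infty:\ \mathbb Q\big(F\cap\{s\in R_j\}\mid t'=\rho_\infty(v)\big)=0\text{ for all }j\ge k\big\}$$
is not null. This set is $D_\infty$-invariant, and almost no edge joins it to $W_k\setminus W_\infty$. It is therefore $D_k$-invariant, so $\rho_k(v)\in B$ for almost every $v\in B$. But $\rho_k(v)\in R_k$, which is disjoint from $W_\infty$. This is a contradiction. ∎

*Proof of Theorem 2.* Section 3 shows that (a) implies (b)–(e). If any of (b)–(e) holds, then peeling succeeds on the network of the information structure, by Lemma 7 and Proposition 13. It remains to deduce (a) from this.

Let $d_i=k$ when $\tau_i\in R_k$. Let $v^*$ be the signal of the first agent whose date is largest, and put $\xi_k=\rho_k(v^*)$. For $k\le d_i$, both $\tau_i$ and $v^*$ lie in $W_k$, and they are the endpoints of an edge. Hence, almost surely,
$$\xi_k=\rho_k(\tau_i)\quad(k\le d_i),\qquad\xi_{d_i}=\tau_i .$$
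Therefore $\sigma(d_i,\xi_0,\dots,\xi_{d_i})=\sigma(\tau_i)$. ∎

## 5 Examples revisited

### 5.1 Multistage problems and the peeling test

Nested information is sequential, with $d_i=i$ and $\xi_i=\tau_i$. Theorem 2 therefore gives solvability of every multistage problem that satisfies Assumptions 1 and 2. For general structures, the proof gives a criterion in which no process has to be guessed.

**Corollary 14 (Peeling test).** An information structure is sequential if and only if the peeling procedure succeeds on its network.

*Proof.* A sequential structure has a solvable network, so Proposition 13 applies. The converse is the last step in the proof of Theorem 2. ∎

Both kinds of failure occur.

- Let $\tau_1$ be uniform on the circle. Let $\tau_2$ be $\tau_1$ or a fixed irrational rotation of it, according to a fair coin. By ergodicity there is a single component, and it has no atom. Peeling stalls at once.
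- Let $\tau_2$ be uniform on $[0,1]$, and let $\tau_1$ be its first $k$ binary digits, with $k$ independent and geometric. Peeling never stalls, but it never removes a type of agent 2. If agent 2 also learns $k$, the structure becomes nested and solvability is restored.

### 5.2 Private signals

**Corollary 15 (Signals with a positive density).** Suppose the law of $(\tau_1,\dots,\tau_m)$ is equivalent to the product of its marginals. The structure is sequential if and only if every signal takes countably many values, or all signals but at most one take finitely many values. In every other case, there is an unsolvable single-valued problem on a compact set, without recourse, that satisfies Assumptions 1 and 2.

*Proof.* If all signals are countable, let $d_i$ label the value of $\tau_i$ and let the process be constant. If $\tau_2,\dots,\tau_m$ take at most $N$ values each, label their values by dates below $N$. Then put $d_1=N$ and $\xi_N=\tau_1$, with the other $\xi_k$ constant.

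Otherwise, after renumbering, $\tau_2$ has a nonatomic part and $\tau_1$ is not finitely valued. Choose $\mathbb P'\ll\mathbb P$ under which these signals are independent, $\tau_2$ is nonatomic, and some function $a(\tau_1)$ has the law in Example 1. Under $\mathbb P'$, the signal $\tau_2$ generates the same $\sigma$-algebra as a uniform variable $b$.

Give the other agents the zero map. Example 1 then has no solution under $\mathbb P'$. Multiply its map by $d\mathbb P'/d\mathbb P$. The result is integrably bounded, and any solution under $\mathbb P$ would solve the original problem under $\mathbb P'$. By Theorem 2, the structure is not sequential. ∎

**Corollary 16 (Linear signals).** Let $X\in\mathbb R^d$ have a positive density, and let $\tau_i=A_iX$. The structure is sequential if and only if the row spaces of the $A_i$ are totally ordered by inclusion. Otherwise there is a single-valued counterexample as in Corollary 15.

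*Proof.* Ordered row spaces give nested information. Suppose two row spaces are incomparable. Choose linear coordinates $(c,\alpha,\beta,\gamma)$ in which the two agents observe $(c,\alpha)$ and $(c,\beta)$, with $\alpha$ and $\beta$ nonempty. Under an equivalent measure, all coordinates are independent and normal.

Take $a=a(\alpha)$ as in Example 1, and a uniform $b$ that generates $\sigma(\beta)$. In any solution $u$ is a function of $c$, and the argument of Example 1 gives a contradiction for almost every $c$. Transfer the problem to $\mathbb P$ as before. ∎

In particular, the guarantee already fails for two firms that observe a Gaussian demand parameter with independent Gaussian errors. Existence in such a model must come from additional properties of its map.

## 6 Concluding remarks

Scenario-wise coercivity guarantees the solvability of stochastic variational inequality and complementarity problems exactly when all agents read a common flow of information, each up to a date known to that agent. The multistage model, extended to random dates, is thus the largest setting in which this guarantee holds for all regular coercive maps.

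We have not determined whether every non-sequential structure carries a counterexample that is single-valued and uses no recourse. It does when one agent is already fully informed, by Theorem 2(d), and in the settings of Corollaries 15 and 16. The general proof needs multi-valuedness or recourse only to supply the sign variable $f$ in (2).

## 7 Appendix

**Proof of Lemma 3.** The finite approximation below follows [13]. Fix $\eta>0$. Choose $N$ and finitely valued $w'_a$ that vanish on $\{\bar d>N\}$ and satisfy $\sum_a\mathbb E|w_a-w'_a|\le\eta$. Let $B\ge1$ bound all the $w'_a$, and put
$$G'=\sum_a\chi_aw'_a,\qquad\phi_{N+1}=\big((w'_a)_a,(\min\{d_i,N+1\})_i\big).$$
For $k=N,\dots,0$, choose a finitely valued $\mathcal G_k$-measurable probability vector $\phi_k$ within $\ell^1$-distance $\eta/(B(N+1))$ of the conditional law of $(\phi_{k+1},\dots,\phi_{N+1})$ given $\mathcal G_k$. Let $\mathcal H_k=\sigma(\phi_0,\dots,\phi_k)\subseteq\mathcal G_k$.

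If $\psi$ is a function of $(\phi_0,\dots,\phi_{N+1})$ with $|\psi|\le B$, then $\mathbb E[\psi\mid\mathcal G_k]$ is within $\eta/(N+1)$ of an $\mathcal H_k$-measurable variable. Hence
$$\big|\mathbb E[\psi\mid\mathcal G_k]-\mathbb E[\psi\mid\mathcal H_k]\big|\le\frac{2\eta}{N+1}.\tag{7}$$

Take as unknowns $\mathcal H_k$-measurable $y_{ik}\in K_i$ for $k\le N$. Fix constants $y_{ik}\in K_i$ for $k>N$, and put $x_i=y_{i,d_i}$. Consider the variational inequality with components $\mathbb E[G'_i(x,\cdot)1_{\{d_i=k\}}\mid\mathcal H_k]$. It is finite-dimensional, with a continuous map on a compact convex set, so it has a solution [9, Cor. 2.2.5]. For this solution, (1) gives
$$\mathbb E\operatorname{gap}(x)=\sum_{i,k}\mathbb E\max_{y\in K_i}(y_{ik}-y)^T\mathbb E[G_i(x,\cdot)1_{\{d_i=k\}}\mid\mathcal G_k].$$
Replacing $G$ by $G'$ changes the right side by at most $m\eta\operatorname{diam}K$ and removes the terms with $k>N$. By (7), replacing $\mathcal G_k$ by $\mathcal H_k$ changes it by at most $2m\eta\operatorname{diam}K$. After both replacements it is zero. ∎

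**Proof of Lemma 4.** View the triple in the compact space $S\times[-\infty,\infty]^d\times[0,\infty]$. Passing to a $\mathcal G$-measurable subsequence preserves the hypotheses. So we may assume $\mathbb E[\zeta^\nu\mid\mathcal G]\le\zeta^*+1$. Then $(M^\nu)$ is uniformly integrable.

Take a maximal disjoint family of $\mathcal G$-atoms $A_1,A_2,\dots$. Its complement $A_0$ contains no $\mathcal G$-atom. On each $A_j$ with $j\ge1$, the triples agree with $\mathcal G$-measurable ones. By (B1), applied in a countable product, we may pass to a $\mathcal G$-measurable subsequence that converges on all these sets.

Now pass to a subsequence as in (B2), with Young measure $\lambda$ and cluster set $L$. Truncation gives $\mathbb E[\int\zeta\,d\lambda\mid\mathcal G]\le\zeta^*$. Thus $\lambda$ is carried by points at which $\zeta$, and hence $M$, is finite. Uniform integrability gives $\mathbb E[\int M\,d\lambda\mid\mathcal G]=M^*$. Outside $A_0$, the measure $\lambda$ is the point mass at the limit.

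On $A_0$, define the compact sets
$$\Gamma_N=\{(M,\zeta):\ (Y,M,\zeta)\in L\text{ for some }Y,\ |M|+\zeta\le N\}.$$
In finite dimensions, the barycenter of a probability measure lies in the convex hull of any set that carries it. So $\int(M,\zeta)\,d\lambda\in\operatorname{conv}\Gamma_N$ for some finite $N$, depending on $\omega$. Partition $A_0$ according to the least such $N$ and apply (B3) on each piece.

Together with the limit outside $A_0$, this gives a selection $(M,\zeta)$ with the same conditional expectation as the barycenter. The pieces can be summed because $\zeta\ge0$ and $|M|\le\zeta+U_1$. Select $Y$ measurably so that $(Y,M,\zeta)\in L$, and apply (B1). ∎
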